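\documentclass[10pt,a4paper]{article}
\usepackage[hmargin=2cm,vmargin=2.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,tabularx,array}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ldim}{\operatorname{Ldim}}
\newcommand{\Int}{\mathrm{Int}}

\begin{document}
\title{How many moves does the adversary need? A short proof of the exact Littlestone dimensions of intervals and their unions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Littlestone dimension measures how many mistakes an adversary can extract from the best online learner. Daga and Ramu recently found its exact value for intervals, for unions of intervals and, more generally, for binary sequences with fixed end labels and at most $k$ switches. We give a short, self-contained proof of their formula for every $k$ and every domain size. The lower bound is one induction with one adversary move, a query at a power-of-two distance from the left end. It needs no cutting game, no refinement step and no auxiliary dimension. In the upper bound we keep their pairing learner and replace their gap potential by a count of alternations. The two bounds meet because the three regimes of the formula are a single maximum of linear functions. We also prove their conjectured formula for sequences with free ends and an odd switch budget.
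\end{abstract}

\noindent\textbf{Keywords:} Littlestone dimension; Mistake bounds; Unions of intervals; Sign changes

\section{Introduction}

A rule that accepts a measurement when it lies in one of a few ranges changes its answer only a few times along the measurement axis. Suppose that such a rule has to be learned online: points arrive in an adversarial order, and each label must be predicted before it is shown. By a theorem of Littlestone \cite{littlestone}, the best worst-case number of mistakes for a class $H$ of rules is its Littlestone dimension $\Ldim(H)$.

Daga and Ramu \cite{dr} computed this number exactly for intervals and their unions. They solve the case of one interval through a cutting game and an optimisation over labelled trees. For the general case they combine a potential on version spaces, a pairing learner, and several adversary moves that are tracked through two dimensions at once. We show that two elementary learners and one move are enough.

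\paragraph{Notation.} Let $[m]=\{1,\dots,m\}$ and $\lg=\log_2$, and let $\oplus$ denote addition modulo $2$. A \emph{slot} of a binary sequence is a pair of adjacent positions, and a \emph{switch} is a slot whose two labels differ. Sets are identified with their indicator functions.
\begin{itemize}[leftmargin=*]
\item $U_j(m)$ consists of the unions of at most $j$ intervals of $[m]$, the empty set included, and $\Int_m=U_1(m)$.
\item For $k,x\ge1$, $F_k(x)$ consists of the binary sequences $f(0),\dots,f(x)$ with $f(0)=0$, $f(x)=k\bmod2$ and at most $k$ switches. It is a nonempty class on the free points $1,\dots,x-1$. We write $L_k(x)=\Ldim(F_k(x))$.
\item $C_{n,k}$ consists of all binary sequences $f(1),\dots,f(n)$ with at most $k$ switches.
\end{itemize}
For odd $k$, $F_k(x)$ is the gap family $G_k(x)$ of \cite{dr}. For even $k$, it is their cycle family $R_k(x)$, cut open at the fixed point.

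\paragraph{Main results.} Let $P(0),\dots,P(4)$ be $1,2,3,5,7$, and let $P(d)=2P(d-2)$ for $d\ge5$.

\begin{theorem}[{\cite[Theorem~1]{dr}}]\label{thm:main}
For $m\ge0$, $\Ldim(\Int_m)=\max\{d\ge0:P(d)\le m+1\}$. For $m\ge3$ this equals
\[
\max\Bigl(2\Bigl\lfloor\lg\frac{4(m+1)}7\Bigr\rfloor,\ 2\Bigl\lfloor\lg\frac{2(m+1)}5\Bigr\rfloor+1\Bigr).
\]
\end{theorem}

\paragraph{Arbitrary switch budgets.} The sequence $P$ is the case $k=2$ of the three-regime law
\begin{equation}\label{eq:Q}
Q_k(d)=\begin{cases}d+1,&0\le d\le k,\\ 2d-k+1,&k\le d<\lceil3k/2\rceil+k,\\ 2\,Q_k(d-k),&d\ge\lceil3k/2\rceil+k.\end{cases}
\end{equation}
Put $v_k(x)=\max\{d\ge0:Q_k(d)\le x\}$.

\begin{theorem}[{\cite[Theorem~4]{dr}}]\label{thm:general}
For all $k\ge1$ and $x\ge1$, $L_k(x)=v_k(x)$. In particular, $\Ldim(U_j(m))=v_{2j}(m+1)$ for $j\ge1$ and $m\ge0$.
\end{theorem}

Our proof passes through a form of the answer that has no regimes:
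\begin{equation}\label{eq:closed}
v_k(x)=\min\Bigl(x-1,\ \min_{t\ge0}\Bigl\lfloor kt+\frac{x/2^t+k-1}{2}\Bigr\rfloor\Bigr).
\end{equation}
The term with index $t$ is the mistake bound of a learner that halves the domain $t$ times. The last theorem was proved in \cite{dr} for even $k$ and for $k=1$, and conjectured there for odd $k\ge3$.

\begin{theorem}\label{thm:free}
For all $k\ge1$ and $n\ge1$, $\Ldim(C_{n,k})=1+v_k(n)$.
\end{theorem}

Section~\ref{sec:related} compares the proof with earlier work, and Section~\ref{sec:prelim} recalls the definition of the dimension. Section~\ref{sec:general} contains the whole proof of Theorem~\ref{thm:general}. Section~\ref{sec:conseq} deduces Theorems~\ref{thm:main} and~\ref{thm:free}, and Section~\ref{sec:open} says what remains open.

\section{Related work}\label{sec:related}

Table~\ref{tab:comparison} sets each step of our argument beside its counterpart in \cite{dr}, which to our knowledge contains the only earlier proofs of Theorems~\ref{thm:main} and~\ref{thm:general}.

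\begin{table}[!htbp]
\centering
\caption{The two proofs of Theorem~\ref{thm:general}. Numbers in the middle column refer to \cite{dr}.}
\label{tab:comparison}
\footnotesize
\begin{tabularx}{\textwidth}{|l|Y|Y|}
\hline
\textbf{Step} & \textbf{Daga and Ramu} & \textbf{This work}\\ \hline
Bound $(x+k-1)/2$ & Potential with three gap types and seven parity cases (Lemma~19) & One prediction rule and one count (Lemma~\ref{lem:parity})\\ \hline
Halving the domain & Pairing, with four block layouts (Lemma~20) & The same idea, with one layout (Lemma~\ref{lem:pair})\\ \hline
Adversary & Five moves, and a second dimension $\Lambda_k$ for trees whose leaves allow exactly $k$ switches (Lemma~21) & One move (Lemma~\ref{lem:move})\\ \hline
Arithmetic of $Q_k$ & Four estimates, checked by regime and by the parity of $k$ (Lemma~22) & The maximum of a unimodal list (Lemma~\ref{lem:Q})\\ \hline
Lower-bound induction & Two simultaneous claims, on $k$ and $x$, in five ranges (Table~3) & One claim, on $d$\\ \hline
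\end{tabularx}
\end{table}

\subsection{Mistake bounds on a line}

Maass and Tur\'an \cite{mt} showed that binary search is exactly optimal for half-intervals. Sequences with few switches also appear in online graph labelling, as labellings of a path with a small cut. There Herbster, Lever and Pontil \cite{hlp} bounded the mistakes of the nearest-neighbour rule by $O(k\log(n/k)+k)$, and Fakcharoenphol and Kijsirikul \cite{fk} obtained $O(k\log n)$ by charging each wrongly copied label to a cut edge. These bounds do not give the exact value.

The exact value is due to \cite{dr}. For one interval, that paper also offers two routes that avoid the general theorem. One rests on the cutting game and a table of eighteen estimates. The other, used in its Lean development, replaces the table by a case analysis of the first three cuts. Remark~\ref{rem:two} gives our argument for this case alone.

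\subsection{Origins of the tools}

Lemma~\ref{lem:pair} and the inequality in Lemma~\ref{lem:parity} come from \cite{dr}; we prove both here. The cases $a=0$ and $a=1$ of Lemma~\ref{lem:move} are their adjacent query and their query at distance two. Stepping a power of two from one end, and bisecting the step when it contains something, is the pattern of the merging algorithm of Hwang and Lin \cite{hl}. Here it is the adversary who follows that pattern.

Two further devices are standard in the study of sign changes. Flipping every second label exchanges switches and non-switches, as in the work of Gantmacher and Krein \cite{gk}. Rotating a sequence while flipping the labels that wrap around is the twisted cyclic shift of total positivity (see \cite{karp}). The rotation without the flip is how \cite{dr} treats free ends for even $k$.

\subsection{Contributions}

The main new point is that a step length suited to $k$ and $d$ makes a single move optimal at every size. In \cite{dr}, large domains are reached by refining small ones. Refinement gains $k$ mistakes only if all $k$ switches can be used, and this is why $\Lambda_k$ has to be carried through the induction. Our adversary never refines, so the issue does not arise. The other contributions are the counting proof of Lemma~\ref{lem:parity}, formula~\eqref{eq:closed} and the odd case of Theorem~\ref{thm:free}.

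\section{Preliminaries}\label{sec:prelim}

Let $H$ be a nonempty class of binary functions on a finite set $X$. A \emph{shattered tree} of depth $d$ is a rule for querying $d$ points, each chosen in view of the earlier labels, such that all $2^d$ outcomes are consistent with $H$. The largest such $d$ is $\Ldim(H)$. No branch of a shattered tree repeats a point. A \emph{learner} is deterministic and is shown every point of $X$ once, in an arbitrary order, with labels given by a member of $H$.

\begin{fact}\label{fact}
\begin{enumerate}[label=(\roman*)]
\item $\Ldim(H)\ge d+1$ exactly when some point splits $H$, by its label, into two nonempty classes of dimension at least $d$.
\item Passing to a subclass cannot increase the dimension. Permuting the points, complementing the labels on a fixed set of points, and deleting a point with constant label all preserve it.
\item If functions from $H_1$ and $H_2$ are chosen independently on disjoint domains, the resulting class has dimension at least $\Ldim(H_1)+\Ldim(H_2)$.
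\item $\Ldim(H)\le|X|$, and $\Ldim(H)\le M$ if some learner never makes more than $M$ mistakes.
\item $L_1(x)\ge d$ if $x\ge2^d$.
\end{enumerate}
\end{fact}
\begin{proof}
Parts (i) and (ii) are immediate from the definition; complementing a point swaps the two subtrees below each query of it. For (iii), play one tree after the other. For (iv), descend a shattered tree and contradict every prediction. For (v), the single switch may lie in any of the first $2^d$ slots, and these can be bisected $d$ times.
\end{proof}

\section{Arbitrary switch budgets}\label{sec:general}

In the two learners below, a point is \emph{known} if it is $0$ or $x$, or if its label has been shown.

\subsection{A parity learner}

\begin{lemma}[Parity]\label{lem:parity}
$F_k(x)$ has a learner that makes at most $(x+k-1)/2$ mistakes.
\end{lemma}
\begin{proof}
Predicting the target $f(z)$ is equivalent to predicting $g(z)=f(z)\oplus z$. Each of the $x$ slots is a switch of exactly one of $f$ and $g$, so $g$ has at least $x-k$ switches. When $z$ arrives, predict that $g(z)$ differs from the value of $g$ at the nearest known point to the left.

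Consider the word formed by the values of $g$ at the known points, read from left to right. It starts with at most one switch and ends with at least $x-k$. A wrong prediction duplicates a letter, which adds no switch. A correct prediction inserts a letter, which adds at most two. So at least $(x-k-1)/2$ of the $x-1$ predictions are correct, and at most $(x+k-1)/2$ are wrong.
\end{proof}

\subsection{A pairing learner}

\begin{lemma}[Pairing]\label{lem:pair}
Let $x\ge2$. If $F_k(\lfloor x/2\rfloor)$ has a learner that makes at most $M$ mistakes, then $F_k(x)$ has one that makes at most $M+k$.
\end{lemma}
\begin{proof}
Split $0,\dots,x$ into the $\lfloor x/2\rfloor+1$ blocks $\{0,1\},\{2,3\},\dots$, the last of which may be a singleton. The \emph{leader} of a block is the first of its points to become known, so $0$ and $x$ lead the first and last blocks. The labels of the leaders form a subsequence of the target with the same end labels, and hence a member of $F_k(\lfloor x/2\rfloor)$. Predict them with the given learner, at a cost of at most $M$ mistakes. At any other point, copy the label of its leader. This is wrong only if the block is a switch, so it is wrong at most $k$ times.
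\end{proof}

\subsection{One adversary move}

\begin{lemma}[Step]\label{lem:move}
For $k\ge2$, $a\ge0$ and $y\ge1$,
\[
L_k(2^a+y)\ge1+\min\bigl(L_k(y),\ a+L_{k-1}(y)\bigr).
\]
\end{lemma}
\begin{proof}
Query the point $2^a$. If its label is $0$, the sequences that vanish on $0,\dots,2^a$ form a copy of $F_k(y)$. If its label is $1$, any member of $F_1(2^a)$ on $0,\dots,2^a$ can be continued by the complement of any member of $F_{k-1}(y)$ on $2^a,\dots,2^a+y$. By Fact~\ref{fact}(ii), (iii) and (v), the two branches have dimension at least $L_k(y)$ and $a+L_{k-1}(y)$. Now apply Fact~\ref{fact}(i).
\end{proof}

\subsection{\texorpdfstring{$Q_k$}{Qk} as a maximum}

For $k\ge1$ and $d,t\ge0$ put
\[
r_t=r_t(k,d)=2d+1-(2t+1)k.
\]

\begin{lemma}\label{lem:Q}
$Q_k(d)$ is the largest entry of the list
\[
d+1,\quad r_0,\quad 2r_1,\quad 4r_2,\quad 8r_3,\quad\dots
\]
Moreover, if $r=r_a\le4k$, then two adjacent entries suffice:
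\begin{equation}\label{eq:two}
Q_k(d)=\begin{cases}\max(r,\ d+1)&\text{if }a=0,\\[2pt] 2^a\max(r,\ k+r/2)&\text{if }a\ge1\text{ and }r\ge0.\end{cases}
\end{equation}
\end{lemma}
\begin{proof}
Let $T(d)$ be the largest entry. Since $r_{t+1}=r_t-2k$, the successive differences of the list are
\[
r_0-(d+1)=d-k,\qquad 2^{t+1}r_{t+1}-2^tr_t=2^t(r_t-4k).
\]

\emph{Two entries suffice.} If $r_a\le4k$, the list is nonincreasing from $2^ar_a$ on. If also $a\ge1$ and $r_a\ge0$, then $2d+1\ge3k$, so $d\ge k$, and $r_t\ge4k$ for $t\le a-2$. The list is then nondecreasing up to $2^{a-1}r_{a-1}=2^a(k+r_a/2)$. This proves \eqref{eq:two} with $T(d)$ in place of $Q_k(d)$.

\emph{$T$ satisfies \eqref{eq:Q}.} The third line of \eqref{eq:Q} applies exactly when $2d\ge5k$, that is, when $r_0>4k$. If $r_0\le4k$, we have just shown that $T(d)=\max(2d-k+1,\,d+1)$, which agrees with the first two lines. If $r_0>4k$, then $d\ge2k$, and the differences show that we may drop the first two entries of the list for $d$ and the first entry of the list for $d-k$. As $r_{t+1}(k,d)=r_t(k,d-k)$, the remaining entries give $T(d)=2T(d-k)$.
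\end{proof}

The inequality $2^tr_t\le x$ rearranges to $d\le kt+(x/2^t+k-1)/2$, so Lemma~\ref{lem:Q} proves \eqref{eq:closed}.

\subsection{Proof of Theorem~\ref{thm:general}}

\emph{Upper bound.} For every $t\ge0$, the class $F_k(x)$ has a learner that makes at most $kt+(x/2^t+k-1)/2$ mistakes. The case $t=0$ is Lemma~\ref{lem:parity}, and Lemma~\ref{lem:pair} passes from $t$ to $t+1$; for $x=1$ there is nothing to predict. Also $L_k(x)\le x-1$. Fact~\ref{fact}(iv) and \eqref{eq:closed} give $L_k(x)\le v_k(x)$.

\emph{Lower bound.} We show by induction on $d$, for all $k$ and $x$ at once, that
\[
x\ge Q_k(d)\quad\Longrightarrow\quad L_k(x)\ge d.
\]
This is trivial for $d=0$. For $k=1$ it is Fact~\ref{fact}(v), because $Q_1(d)=2^d$. So let $k\ge2$ and $d\ge1$.

Take the least $a\ge0$ for which $r=r_a(k,d)$ is at most $2k+1$. If $a\ge1$, minimality gives $r\ge2$, and so $2d+1>2a+1$. Thus $d-1-a\ge0$ for every value of $a$. By the definition of $r_a$,
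\[
r_a(k,d-1)=r-2,\qquad r_a(k-1,d-1-a)=r-1.
\]
Since $r\le4k$ and $r-1\le2k\le4(k-1)$, formula \eqref{eq:two} applies, with the same $a$, to all three pairs of parameters:
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{|l|l|l|}
\hline
 & a=0 & a\ge1\\ \hline
2^{-a}\,Q_k(d) & \max(r,\ d+1) & \max(r,\ k+r/2)\\ \hline
2^{-a}\,Q_k(d-1) & \max(r-2,\ d) & \max(r-2,\ k+r/2-1)\\ \hline
2^{-a}\,Q_{k-1}(d-1-a) & \max(r-1,\ d) & \max(r-1,\ k+r/2-3/2)\\ \hline
\end{array}
\]
In the last two rows, each argument is smaller by at least $1$ than in the first row. Hence $y=x-2^a$ satisfies
\[
y\ge Q_k(d-1)\ge1,\qquad y\ge Q_{k-1}(d-1-a).
\]
By induction $L_k(y)\ge d-1$ and $a+L_{k-1}(y)\ge d-1$, and Lemma~\ref{lem:move} gives $L_k(x)\ge d$.

\emph{Unions of intervals.} Pad the indicator of a subset of $[m]$ with a $0$ at each end. Every maximal run of ones then accounts for two switches, so $U_j(m)=F_{2j}(m+1)$.\hfill\qedsymbol

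\section{From fixed ends to intervals and free ends}\label{sec:conseq}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:Q}, $Q_2=P$, so the first formula is the case $j=1$ of Theorem~\ref{thm:general}. For $x=m+1\ge4$ and every $t\ge0$,
\[
P(2t)\le x\iff7\cdot2^{t-2}\le x,\qquad P(2t+1)\le x\iff5\cdot2^{t-1}\le x.
\]
Indeed, when the argument of $P$ is at least $3$ the two numbers compared with $x$ are equal, and otherwise both are below $4$. Solving for $t$ gives the largest even and the largest odd $d$ with $P(d)\le x$, which are the two terms of the second formula.
\end{proof}

\begin{remark}[One interval directly]\label{rem:two}
For Theorem~\ref{thm:main} alone, Lemma~\ref{lem:Q} can be skipped. If $x<P(d)$, some learner for $F_2(x)$ makes fewer than $d$ mistakes. This is trivial for $d\le2$, it is Lemma~\ref{lem:parity} for $d=3,4$, and Lemma~\ref{lem:pair} passes from $d-2$ to $d$. Conversely, $x\ge P(d)$ implies $L_2(x)\ge d$ by induction, Lemma~\ref{lem:move} and Fact~\ref{fact}(v), once each $d\ge1$ has an $a<d$ with
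\[
P(d)-2^a\ge\max\bigl(P(d-1),\,2^{d-1-a}\bigr).
\]
For $d\le2$ take $a=0$. For $d=2t+1\ge3$ and for $d=2t\ge4$ take $a=t-1$. Both sides then equal $2^{t+1}$ in the first case and $5\cdot2^{t-2}$ in the second.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
\emph{Extension.} Extend each $f:[n]\to\{0,1\}$ to the integers by $f(i+n)=f(i)\oplus k$. The switches of the extension repeat with period $n$, so any $n$ consecutive slots contain the same number $c(f)$ of them, and $c(f)\equiv k\pmod2$. If $f$ has $s$ switches on $[n]$, then $c(f)\in\{s,s+1\}$. Since $c(f)\ne k+1$, it follows that $f\in C_{n,k}$ if and only if $c(f)\le k$.

\emph{The first query.} Fix $p\in[n]$ and a label $b$. For $f$ with $f(p)=b$, put $g(i)=f(p+i)\oplus b$ for $0\le i\le n$. Then $g(0)=0$, $g(n)=k\bmod2$, and $g$ has $c(f)$ switches. The values $g(1),\dots,g(n-1)$ arise from those of $f$ on $[n]\setminus\{p\}$ by a fixed permutation and by complementing a fixed set of positions. So $f\mapsto g$ maps $\{f\in C_{n,k}:f(p)=b\}$ bijectively onto $F_k(n)$, and by Fact~\ref{fact}(ii) it preserves the dimension. Both branches of every first query therefore have dimension $v_k(n)$, and Fact~\ref{fact}(i) completes the proof.
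\end{proof}

\section{Conclusion}\label{sec:open}

Each value of $t$ in \eqref{eq:closed} corresponds to a learner that pairs points $t$ times and then predicts by parity. An adversary that advances from the left in power-of-two steps, and bisects every step across which the label changes, matches the best of these learners. This gives the exact dimension for intervals, unions of intervals and every switch budget, with fixed or free ends.

\subsection{Limitations and open problems}

Unlike the proofs of the exact formulas in \cite{dr}, ours have not been machine-checked. They exhibit one optimal adversary, whereas the cutting game describes all winning cut sequences for one interval and also applies to randomised learners. Theorem~\ref{thm:free} settles the first of the four problems listed in \cite{dr}. We do not address the other three, which concern boxes in higher dimensions, the randomised dimension of intervals, and optimal learners that also do well on random streams.

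\end{document}
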